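# SPLITTING VALID INEQUALITIES INTO LIFTED FACETS OF VERTEX PACKING AND INDEPENDENCE SYSTEM POLYHEDRA

Claude

*Autonomous unpublished manuscript*

The lifting theorem of Nemhauser and Trotter extends a facet of the vertex packing polytope of an induced subgraph to a facet for the whole graph. We drop the assumption that the starting inequality is a facet, at the price of splitting it. A valid inequality with positive integer coefficients and right-hand side $k$ splits into at most $2^k-1$ pieces, each of which lifts to a facet with integer coefficients and right-hand side at most $k$. The same holds for loopless independence systems, where $2^{k/2-1}$ pieces can be necessary. Consequently, lifted rank facets approximate the polytope of a graph with no induced $K_{1,d+1}$ within a factor $2^{d+1}$. For graphs excluding a fixed minor, facets lifted from subgraphs of bounded size achieve any prescribed factor $1+\epsilon$. For general graphs on $n$ vertices, the liftings of the two classes of facets proposed by Nemhauser and Trotter can miss the polytope by a factor $n^{1/48}$.

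## 1. Introduction

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. A *packing* is a set of pairwise non-adjacent vertices, and $\mathcal B_G$ is the convex hull of the incidence vectors of the packings. We write $G_S$ for the subgraph induced by $S$, $N(v)$ for the set of neighbors of $v$, and $x(S)$ for $\sum_{j\in S}x_j$. The *carrier* of a non-negative vector is the set of its positive coordinates. The inequalities $x_j\ge0$ are not counted as facets, so every facet has non-negative coefficients and a positive right-hand side.

Extending work of Padberg [14], Nemhauser and Trotter [13, Theorem 3.1] proved the following. If $\sum_{j\in S}a_jx_j\le k$ is a facet of $\mathcal B_{G_S}$ and $v\notin S$, then the coefficient

$$a_v=k-\max\{a(P): P\subseteq S,\ P\cup\{v\}\text{ a packing}\}\tag{1}$$

extends it to a facet of $\mathcal B_{G_{S\cup\{v\}}}$. Repeating this step gives a facet of $\mathcal B_G$, which we call a *lifting* of the original one. Integer coefficients remain integer. A *rank facet* is a facet of some $\mathcal B_{G_S}$ of the form $x(S)\le k$, and we put

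$$\mathcal R_G=\{x\ge 0: x\text{ satisfies every lifting of every rank facet}\}.$$

Two matters are left open in [13, Section 3]. Its authors know of no general result that lifts inequalities other than facets to facets. They also ask whether their constructions yield every facet. We treat both.

Section 2 contains a decomposition theorem for fractional packing polyhedra. In Section 3 it gives our main result, Theorem 3.1, which applies to every valid inequality with positive integer coefficients and reduces to the lifting theorem when that inequality is a facet. We then bound, from above and below, how closely lifted facets approximate $\mathcal B_G$.

Section 4 passes to independence systems and shows that the exponential bound of the main result is unavoidable there. We do not know whether it is unavoidable for graphs.

## 2. Extreme points of $\mathcal A_M$

Let $M$ be a 0–1 matrix with column set $I$ and no zero column, and let

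$$\mathcal A_M=\{y\in\mathbf R^I: My\le 1,\ y\ge0\}.$$

Call $J\subseteq I$ *independent* if some row of $M$ has ones throughout $J$. The edge-vertex matrix of a graph gives the fractional packing polyhedron of [13, Section 2]. The matrix whose rows are the packings of $G$ gives the anti-blocker of $\mathcal B_G$, which we denote by $\mathcal A_G$. The first proposition is a standard part of anti-blocking theory [9].

**Proposition 2.1.** *Let $y\in\mathcal A_M$ have carrier $S\ne\emptyset$, and call an independent set $J\subseteq S$ tight if $y(J)=1$. The following are equivalent:*

(i) *$y$ is an extreme point of $\mathcal A_M$;*

(ii) *the incidence vectors of the tight sets span $\mathbf R^S$;*

(iii) *$yx\le1$ is a facet of the convex hull in $\mathbf R^S$ of the independent subsets of $S$.*

**Proof.** The constraints active at $y$ are $y_j=0$ for $j\notin S$ and equations $y(J)=1$, in which $J$ may be replaced by $J\cap S$. They determine $y$ exactly when (ii) holds. The hull in (iii) is full-dimensional. On the hyperplane $yx=1$, affine and linear independence coincide, so (iii) is also equivalent to (ii).

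In particular, if $yx\le1$ is a facet of some $\mathcal B_{G_T}$, possibly with zero coefficients, then $y$ is extreme in $\mathcal A_G$. To see this, intersect the tight packings with the carrier.

Now fix positive integers $a_j$, $j\in I$. For $T\subseteq I$ let

$$r(T)=\max\{a(J): J\subseteq T,\ J\text{ independent}\}.$$

Call a non-empty set $T$ *rigid* if the incidence vectors of the sets attaining this maximum span $\mathbf R^T$. By Proposition 2.1, this says that the vector equal to $a/r(T)$ on $T$ and to zero elsewhere is extreme in $\mathcal A_M$.

**Proposition 2.2.**¹ *Every non-empty $T\subseteq I$ is a disjoint union of three possibly empty sets $R,U,W$ such that $r(U)<r(T)$, $r(W)<r(T)$, and $R$ is empty or rigid.*

**Proof.** Call an independent set $J$ *heavy* if $a(J)=r(T)$. Start with $T_0=T$. Suppose that $T_i\neq\emptyset$ and that the heavy subsets of $T_i$ do not span $\mathbf R^{T_i}$. Choose a non-zero $z^i\in\mathbf R^{T_i}$ with $z^i(J)=0$ for every heavy $J\subseteq T_i$. Let $U_i$, $W_i$ and $T_{i+1}$ be the sets on which $z^i$ is positive, negative and zero, respectively.

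The sets $T_i$ decrease strictly, so the process ends with a set $R$. If $R\ne\emptyset$, its heavy subsets span $\mathbf R^R$. Then $r(R)=r(T)$ and $R$ is rigid.

Put $U=\bigcup U_i$ and $W=\bigcup W_i$. Suppose a heavy set $J$ lies in $U$, and let $i$ be the least index with $J\cap U_i\ne\emptyset$. Then $J\subseteq U_i\cup T_{i+1}$, so $z^i(J)>0$, contrary to the choice of $z^i$. Hence $r(U)<r(T)$. The same argument applies to $W$.

¹ Separating a set by the signs of a null vector is the idea behind Seymour's theorem [16] that a minimally non-2-colorable hypergraph has at least as many edges as vertices. The recursion in Theorem 2.3 resembles the one used to color 2-divisible graphs [10].

Define $\gamma(k)=2^{k+1}-k-2$. Thus $\gamma(0)=0$ and $\gamma(k)=k+2\gamma(k-1)$.

**Theorem 2.3.** *If $r(T)\le k$, where $k$ is an integer, then $T$ can be partitioned into rigid sets $S_1,\dots,S_\ell$ with*

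$$\ell\le 2^k-1\qquad\text{and}\qquad r(S_1)+\dots+r(S_\ell)\le\gamma(k).$$

**Proof.** We use induction on $k$. There is nothing to prove if $T$ is empty, as it is when $k=0$. Otherwise take $R,U,W$ from Proposition 2.2. Partition $U$ and $W$ by induction, and add $R$ if it is non-empty. There are at most $1+2(2^{k-1}-1)$ parts, and their values of $r$ sum to at most $k+2\gamma(k-1)$.

When $M$ has two ones per row, every extreme point is half-integral [13, Proposition 2.1]. This fails for three ones per row, but an approximate statement survives.

**Corollary 2.4.** *Suppose $M$ has at most $k$ ones per row and $c\ge0$. For some integer $q\le k$, there is a $(0,1/q)$-valued extreme point $y$ of $\mathcal A_M$ with*

$$cy\ \ge\ \frac{1}{\gamma(k)}\max\{cy':y'\in\mathcal A_M\}.$$

**Proof.** Apply Theorem 2.3 to $I$ with all $a_j=1$. Let $y^i$ be the extreme point with value $1/r(S_i)$ on $S_i$. Then $\sum_i r(S_i)\,cy^i=c(I)$, so $cy^i\ge c(I)/\gamma(k)$ for some $i$. Finally, $cy'\le c(I)$ throughout $\mathcal A_M$.

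## 3. Facets of $\mathcal B_G$

Zemel [19] described all facets that extend a given facet. Balas and Zemel [2] obtained all facets of a positive 0–1 polytope by lifting and complementing. In both cases the coefficients come from extreme points of auxiliary polyhedra. The procedures of Wolsey [18] and of Corrêa et al. [5] give explicit facets of $\mathcal B_G$ under structural hypotheses.

Every valid inequality is of course implied by facets, but this gives no control over their coefficients. When packings have at most two vertices, Cook's description (see [11]) shows that the coefficients $0,1,2$ suffice. When packings may have three vertices, a facet can already have arbitrarily many distinct coefficients [15]. The next theorem places no hypothesis on the graph, and its bounds do not involve $n$. To our knowledge it is the first of this kind.

**Theorem 3.1.** *Let $k$ and $a_j$, $j\in S$, be positive integers, and suppose that*

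$$\sum_{j\in S}a_jx_j\le k\tag{2}$$

*is valid for $\mathcal B_{G_S}$. Then there are a partition $S_1,\dots,S_\ell$ of $S$, with $\ell\le2^k-1$, and facets*

$$a^ix\le k_i,\qquad i=1,\dots,\ell,\tag{3}$$

*of $\mathcal B_G$, with non-negative integer coefficients, such that*

(i) *$\sum_{j\in S_i}a_jx_j\le k_i$ is a facet of $\mathcal B_{G_{S_i}}$, and $a^ix\le k_i$ is a lifting of it;*

(ii) *$k_i\le k$ for each $i$, and $k_1+\dots+k_\ell\le\gamma(k)$;*

(iii) *if (2) is a facet of $\mathcal B_{G_S}$, then $\ell=1$ and $k_1=k$.*

*For fixed $k$, the facets (3) can be found in polynomial time.*

**Proof.** Let $M$ list the packings of $G_S$. The validity of (2) means that $r(S)\le k$. If (2) is a facet, then $S$ is rigid with $r(S)=k$, and we take it as the only part. Otherwise take the partition of Theorem 2.3. Set $k_i=r(S_i)$.

By Proposition 2.1, $\sum_{j\in S_i}a_jx_j\le k_i$ is a facet of $\mathcal B_{G_{S_i}}$. Lifting it by (1), in any order, gives (3). This proves (i)–(iii).

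A packing inside the carrier of any inequality met along the way has at most $k$ vertices. Hence the heavy sets in Proposition 2.2 and the maxima in (1) can be found by listing $O(n^k)$ sets. The vectors $z^i$ are obtained by Gaussian elimination.

By (iii), the theorem contains [13, Theorem 3.1].² In general, adding the facets (3) shows that for $x\ge0$ they imply (2) with $\gamma(k)$ in place of $k$.

² Scale the facet to integers. Vertices with coefficient zero may be removed from $S$ and lifted first. Each lies in a tight packing, so (1) returns zero for it.

**Example 3.2.** Let $G$ be the complement of the disjoint union $F$ of a 5-cycle and an edge $uv$, and consider $x(V)\le2$. A rigid set $T$ is either a clique of $G$ or, by [13, Proposition 2.2], a set for which every component of $F_T$ is non-bipartite. So $u$ and $v$ must lie in two different parts, both cliques of $G$. These cannot cover the 5-cycle, and all $2^2-1$ parts are needed.

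Theorem 3.1 can be applied locally, even when $G$ has large packings.

**Corollary 3.3.** *Suppose that no vertex of $G$ has $d+1$ pairwise non-adjacent neighbors, where $d\ge1$. Then*

$$\mathcal B_G\subseteq\mathcal R_G\subseteq\gamma(d)\,\mathcal B_G.$$

*For fixed $d$, given a rational $x\ge0$ outside $\gamma(d)\mathcal B_G$, one can find in polynomial time a lifted rank facet of $\mathcal B_G$ that $x$ violates.*

**Proof.** Write $S_v=N(v)\cup\{v\}$ and let $x\ge0$. Suppose that $x(S_v)\le\gamma(d)$ for all $v$. Taking the vertices in turn, give each $v$ a finite union of intervals $X_v\subseteq[0,\gamma(d))$ of length $x_v$, disjoint from the sets already given to its neighbors. For a uniformly random point $\xi$ of $[0,\gamma(d))$, the set $\{v:\xi\in X_v\}$ is a packing. Its expected incidence vector is $x/\gamma(d)$, so $x\in\gamma(d)\mathcal B_G$.

Thus a point $x\ge0$ outside $\gamma(d)\mathcal B_G$ has $x(S_v)>\gamma(d)$ for some $v$. Apply Theorem 3.1 to the valid inequality $x(S_v)\le d$. Then $\sum_i a^ix\ge x(S_v)>\sum_i k_i$, so $x$ violates one of the facets (3).

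For claw-free graphs the factor is 4. Clique facets alone give no constant factor for these graphs, as is shown by complements of triangle-free graphs with small independence ratio.

In sparse graphs the loss can be made arbitrarily small, provided that facets other than rank facets may be lifted. Call $G$ *facet producing* if $\mathcal B_G$ has a facet with carrier $V$. The *treedepth* of the empty graph is 0. That of a disconnected graph is the maximum over its components, and that of a connected graph $G$ is one more than the least treedepth of a graph $G-v$. Treedepth does not increase on passing to subgraphs.

**Proposition 3.4.** *If $G$ is facet producing and $X\subseteq V$, then $G-X$ has at most $2^{|X|}$ components. Hence a facet producing graph of treedepth at most $D$ has at most $2^{D^2}$ vertices.*

**Proof.** Let $yx\le1$ be a facet with carrier $V$, and let $C_1,\dots,C_c$ be the components of $G-X$. For a packing $Q\subseteq X$, let $f_i(Q)$ be the largest weight of a packing in $C_i$ with no neighbor in $Q$. Every tight packing $P$ satisfies $y(P\cap C_i)=f_i(P\cap X)$.

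If $c>2^{|X|}$, there is a non-trivial relation $\sum_i\lambda_if_i=0$. The vector equal to $\lambda_iy$ on each $C_i$ and to zero on $X$ is then non-zero and orthogonal to every tight packing. This contradicts Proposition 2.1.

In particular $G$ is connected. Dismantle it in at most $D$ rounds, deleting one vertex from each current component in each round. The components that arise in round $i$ from a single earlier component are components of $G-X$ for one set $X$ of $i$ deleted vertices. There are at most $2^i$ of them. Therefore $n\le\sum_{i=0}^{D-1}2^{i(i+1)/2}\le2^{D^2}$.

We combine this with the averaging idea of Baker [1], using two known results.

- For every graph $K$ and integer $q\ge2$, the vertices of a graph with no $K$-minor can be partitioned into $q$ sets such that deleting any one of them leaves treewidth bounded in terms of $K$ and $q$ [6].
- In a graph of treewidth at most $w$, there is a random vertex set $Z$, containing each vertex with probability at most $1/q$, whose deletion always leaves treedepth bounded in terms of $w$ and $q$. In a planar graph there is such a set leaving treedepth $O(q^3\log q)$ [8, Theorem 28 and Corollary 32].

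**Theorem 3.5.** *For every graph $K$ and every $\epsilon>0$ there is an integer $s$ with the following property. Let $G$ have no $K$-minor, and choose one lifting of each facet of each $\mathcal B_{G_S}$ with $|S|\le s$. Then every $x\ge0$ satisfying the chosen facets lies in $(1+\epsilon)\mathcal B_G$. For planar graphs and $\epsilon\le\frac12$, one may take $s=2^{O(\epsilon^{-6}\log^2(1/\epsilon))}$.*

**Proof.** Let $q=\lceil1/\epsilon\rceil+1$. Apply the two quoted results in succession, each with $2q$, deleting a uniformly random part in the first. We obtain a random set $Z$ that contains each vertex with probability at most $1/q$ and leaves treedepth at most some $D=D(K,q)$. In the planar case we may take $D=O(q^3\log q)$. Put $s=2^{D^2}$.

Consider a facet of $\mathcal B_{G-Z}$ with carrier $S$. It is also a facet of $\mathcal B_{G_S}$, so $|S|\le s$ by Proposition 3.4. Since $x\geq 0$ satisfies a lifting of this facet, it satisfies the facet itself. Hence the vector $x^Z$, obtained from $x$ by setting the coordinates in $Z$ to zero, lies in $\mathcal B_G$.

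The expectation of $x^Z$ lies in $\mathcal B_G$ and is at least $(1-1/q)x\ge x/(1+\epsilon)$. Since $\mathcal B_G$ is closed under decreasing coordinates towards zero, the result follows.

Bounded degree cannot replace the excluded minor. There are cubic graphs of arbitrarily large girth in which every packing has at most $6n/13$ vertices [3]. Their small subgraphs are forests, whose facets lift only to edge constraints, and $x=(\frac12,\dots,\frac12)$ satisfies all of these.

We turn to the question in [13] of whether all facets arise by lifting those of its Propositions 3.3 and 3.4. The former are the rank facets. The latter belong to the class of facets of some $\mathcal B_{G_T}$ that are tight at every maximal packing of $G_T$. We call the members of this class *well-covered facets*. Individual counterexamples can be derived from Chvátal's substitution theorem [4]. We show that the two classes can miss $\mathcal B_G$ by a power of $n$.

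Let $H$ consist of a triangle $c_1c_2c_3$, a vertex $h$, and three paths $c_i\,p_i\,q_i\,p_i'\,h$. It has 13 vertices. It is a subdivision, in the manner of [18], of Chvátal's graph in [13, Example 3.9]. Let $b^*$ have the value $\frac13$ at $h$ and $\frac16$ elsewhere.

**Proposition 3.6.** *The vector $b^*$ lies in $\mathcal A_H$. Every non-zero extreme point of $\mathcal A_H$ is the incidence vector of a clique, or $\frac14$ times that of a 9-hole, or $b^*$.*

**Proof.** Let $b$ be a non-zero extreme point with carrier $S$. If $S$ is a clique, then $b=1$ on $S$.

Otherwise we use Chvátal's theorem [4] that a facet producing graph is connected and has no clique cutset. It implies that each vertex of $H_S$ has two non-adjacent neighbors in $S$. So $S$ contains all or none of $c_i,p_i,q_i,p_i'$, and it contains $h$ and at least two of these quadruples. Thus $S$ is a 9-hole or all of $V(H)$.

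Suppose that $v$ has exactly two neighbors $u,w$ in $S$. The tight packings determine $b$, so they do not all satisfy $x_u+x_v=1$. Some tight packing therefore avoids $u$ and $v$. It contains $w$, since otherwise $v$ could be added. Exchanging $w$ for $v$ shows that $b_v\le b_w$ (compare [12]). Adjacent vertices of degree two consequently have equal values, and this settles the case of a hole.

If $S=V(H)$, let $\sigma_i$ be the common value on $p_i,q_i,p_i'$, and put $\sigma=\sigma_1+\sigma_2+\sigma_3$, $\beta_i=b_{c_i}$ and $\eta=b_h$. Among packings that meet $\{h,c_1,c_2,c_3\}$ in $\emptyset$, $\{c_i\}$, $\{h,c_i\}$ and $\{h\}$, the largest weights are respectively

$$2\sigma,\qquad \beta_i+2\sigma-\sigma_i,\qquad \eta+\beta_i+\sigma,\qquad \eta+\sigma.\tag{4}$$

The last is smaller than the third, so it is less than 1. Every tight packing therefore gives one of seven linear equations in the seven unknowns $\sigma_i,\beta_i,\eta$. Since the tight packings determine $b$, all seven equations hold. They give $\beta_i=\sigma_i=\frac16$ and $\eta=\frac13$. At these values all the expressions (4) are at most 1, so $b^*\in\mathcal A_H$.

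**Theorem 3.7.** *For every $t\ge1$ there are a graph $G$ with $n=13^t$ vertices and a point $x\ge0$ such that $x$ satisfies all liftings of rank facets and of well-covered facets, but $x\notin\lambda\mathcal B_G$ for $0<\lambda<(19/18)^t$. In particular, $x\notin n^{1/48}\mathcal B_G$.*

**Proof.** The vertices of $G$ are the words of length $t$ over $V(H)$. Two words are adjacent when their letters in the first position where they differ are adjacent in $H$.

For a vector $y\ge0$ on these words and a word $\pi$ of length at most $t$, let $m(\pi)$ be the largest $y$-weight of a packing of words beginning with $\pi$. If $\pi$ has length less than $t$, then

$$m(\pi)=\max\Big\{\sum_{i\in P}m(\pi i): P\text{ a packing of }H\Big\}.\tag{5}$$

If also $m(\pi)>0$, define $b^\pi\in\mathcal A_H$ by $b^\pi_i=m(\pi i)/m(\pi)$.

*If $y$ is extreme in $\mathcal A_G$, then every $b^\pi$ is extreme in $\mathcal A_H$.* This is a case of the substitution theorem of [4], and it has a short direct proof. Suppose that $b^\pi$ is the midpoint of distinct $b',b''\in\mathcal A_H$. For each $i$ with $b_i^\pi>0$, multiply $y$ by $b_i'/b^\pi_i$ on the words beginning with $\pi i$. By (5), this does not increase $m$ at $\pi$ or at any prefix of $\pi$, so the new vector lies in $\mathcal A_G$. Doing the same with $b''$ exhibits $y$ as the midpoint of two distinct points of $\mathcal A_G$.

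Call a non-zero extreme point $y$ of $\mathcal A_G$ *plain* if no $b^\pi$ equals $b^*$. We scale all facets to the form $yx\le1$ and make three observations.

*Rank facets are plain.* Here $y$ has a constant value $\theta$ on its carrier. We show, by induction on decreasing length, that each positive $m(\pi)$ is $\theta$ times a power of 4. Suppose this holds for the words $\pi i$. Then $b^\pi\ne b^*$, since $b^\pi=b^*$ would give $m(\pi h)=2m(\pi c_1)>0$. By Proposition 3.6, $m(\pi)$ is therefore $m(\pi i)$ or $4m(\pi i)$ for some $i$.

*Well-covered facets are plain.* Suppose every maximal packing of $G_T$ is tight and $b^\pi=b^*$. Let $T_\pi$ be the set of words of $T$ beginning with $\pi$. Each vertex of $T\setminus T_\pi$ is adjacent to all or none of $T_\pi$. So if a maximal packing of $G_T$ meets $T_\pi$, its part in $T_\pi$ can be replaced by any maximal packing of $G_{T_\pi}$, and the result is again maximal. All maximal packings of $G_{T_\pi}$ thus have the same weight, which must be $m(\pi)$.

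On the other hand, $P^*=\{c_1,q_1,q_2,p_3,p_3'\}$ is a maximal packing of $H$ with $b^*(P^*)=\frac56$. For each $i\in P^*$ choose a maximal packing of $G_{T_{\pi i}}$ of weight $m(\pi i)>0$. Their union is a maximal packing of $G_{T_\pi}$ of weight $\frac56m(\pi)$, a contradiction.

*A lifting step preserves plainness.* The step leads from one extreme point of $\mathcal A_G$ to another and changes at most one coordinate. For each $\pi$ it changes at most one of the thirteen numbers $m(\pi i)$. If $b^\pi=b^*$ after the step, then $b^\pi$ had at least twelve positive entries before it. By Proposition 3.6, it was already $b^*$.

It remains to choose $x$. Let $z$ have the value $\frac23$ at $h,q_1,q_2,q_3$ and $\frac13$ at the other vertices of $H$. Its sum is at most 1 on every clique and is 4 on every 9-hole, while $b^*z=19/18$. For a word $w$ of any length, let $z_w$ be the product of the values of $z$ on its letters, and put $x_w=z_w$ for words of length $t$.

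For plain $y$, we claim that $\sum_w y_{\pi w}z_w\le m(\pi)$, the sum being over all completions $w$ of $\pi$. This is clear if $\pi$ has length $t$ or $m(\pi)=0$. Otherwise induction and Proposition 3.6 bound the sum by

$$\sum_i z_i\,m(\pi i)=m(\pi)\,b^\pi z\le m(\pi).$$

Taking $\pi$ empty gives $yx\le1$. So $x$ satisfies all the liftings in question.

Finally, let $y^*_w$ be the product of the values of $b^*$ on the letters of $w$. By (5), $y^*\in\mathcal A_G$, and $y^*x=(19/18)^t$. Since $(19/18)^{48}>13$, the proof is complete.

The largest packing of this graph has $6^t$ vertices, and $(19/18)^{34}>6$. So for $d=6^t$ the best factor in Corollary 3.3 lies between $d^{1/34}$ and $\gamma(d)$. We have not been able to decide whether it grows polynomially.

## 4. Independence systems

An *independence system* is a family $\mathcal I$ of subsets of a finite set $I$ that is closed under taking subsets. We assume that it is *loopless*, meaning that all singletons belong to $\mathcal I$. Its *rank* is the largest size of a member, and $\mathcal B_{\mathcal I}$ is the convex hull of the incidence vectors of its members.

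Formula (1), with members of $\mathcal I$ in place of packings, lifts a facet of a subsystem to a facet of $\mathcal B_{\mathcal I}$ [13, Theorem 4.2]. Rank facets and $\mathcal R_{\mathcal I}$ are defined as before.

**Theorem 4.1.** *Theorem 3.1 holds for every loopless independence system, given by a membership oracle. If the system has rank at most $k$, then $\mathcal R_{\mathcal I}\subseteq\gamma(k)\mathcal B_{\mathcal I}$.*

**Proof.** Section 2 applies to the matrix whose rows are the members of any subsystem, so the proof of Theorem 3.1 carries over. Applied to $x(I)\le k$, the theorem shows that $x(I)\le\gamma(k)$ on $\mathcal R_{\mathcal I}$. The second assertion follows because $\mathcal B_{\mathcal I}$ contains every $x\ge0$ with $x(I)\le1$.

In this generality, both bounds must be exponential in $k$.

**Theorem 4.2.** *Let $d\ge1$ and $k=2d+2$.*

(i) *There is a loopless system of rank at most $k$ in which the inequality $x(I)\le k$ needs at least $2^{k/2-1}$ parts in Theorem 3.1.*

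(ii) *There is a loopless system of rank at most $k$, on $n=2^d$ elements, for which $\mathcal R_{\mathcal I}\subseteq\lambda\mathcal B_{\mathcal I}$ implies*

$$\lambda\ \ge\ \frac{2^d}{(2d+2)(d^2+1)}.$$

**Proof.** Take a complete binary tree of height $d$ and place $m$ elements at each leaf. For a node $u$ of height $h\ge1$, let $L_u$ and $R_u$ be the sets of elements below its two children. Say that $J$ has *type $u$* if

$$J\subseteq L_u\cup R_u,\qquad |J\cap L_u|\le d+1,\qquad |J\cap R_u|\le h+1.$$

Let $\mathcal I$ consist of the sets that have a type and the sets with at most $d+1$ elements. Its rank is at most $k$. We use $r$ and rigidity with all $a_j=1$.

*Every rigid set $T$ has $r(T)\le d+2$.* Suppose that $r(T)\ge d+3$. A member of $\mathcal I$ with more than $d+1$ elements has a type $v$ and meets both $L_v$ and $R_v$. In particular, $T$ does not lie in a single leaf. Let $u$ be the lowest node with $T\subseteq L_u\cup R_u$, and let $h$ be its height. The sets $L=T\cap L_u$ and $R=T\cap R_u$ are non-empty. A maximum independent subset of $T$ either has type $u$, or has the type of a node below $u$. In the latter case it lies in $L$ or in $R$ and has at most $d+h+1$ elements.

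If $|L|\ge d+1$ and $|R|\ge h+1$, then every maximum set has exactly $d+1$ elements in $L$ and $h+1$ in $R$. All of them satisfy $(h+1)x(L)=(d+1)x(R)$, so $T$ is not rigid.

Otherwise let $X=L$ if $|L|<d+1$, and let $X=R$ if not, in which case $|R|<h+1$. A maximum set $J$ that meets $X$ is too large to lie in $X$, so it has type $u$. Then $J\cup X$ also has type $u$, whence $X\subseteq J$. Every maximum set thus contains all or none of $X$. Rigidity now forces $|X|=1$, and it forces some maximum set to contain $X$. That set has type $u$ and so has at most $d+2$ elements, a contradiction.

*Every set $T$ with $r(T)\le d+2$ has $|T|\le m+d^2$.* At each internal node $u$, the set $T$ has at most $d$ elements in $L_u$ or at most one in $R_u$. Otherwise it would contain a set of type $u$ with $d+3$ elements. We can therefore descend from the root to a leaf, discarding at most $d$ elements of $T$ at each of the $d$ steps.

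For (i), take $m=2^dd^2$. The parts in Theorem 3.1 are rigid, so their number is at least $m2^d/(m+d^2)>2^d-1$. It is therefore at least $2^d=2^{k/2-1}$.

For (ii), take $m=1$. A lifted rank facet has integer coefficients and right-hand side at most $d+2$. Its carrier $T$ therefore has $r(T)\le d+2$, and so $|T|\le d^2+1$. No coefficient exceeds the right-hand side. Hence the constant vector $x$ with entries $1/(d^2+1)$ lies in $\mathcal R_{\mathcal I}$. It has $x(I)=2^d/(d^2+1)$, whereas $x(I)\le 2d+2$ on $\mathcal B_{\mathcal I}$.

The system in (ii) also shows that Corollary 2.4 needs an exponential factor. An extreme point with equal non-zero entries has a rigid carrier, so its entries sum to at most $d^2+1$. The constant vector with entries $1/k$ is feasible, and its entries sum to $2^d/k$.

The losses in Theorems 3.7 and 4.2 come from requiring the starting inequalities to be facets. Suppose instead that $x\ge0$ satisfies $x(T)\le r(T)$ for *all* sets $T$, with unit weights, in a system of rank $k$. For every valid inequality $yx\le1$ with $y\ge0$,

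$$yx=\int_0^1x(\{j:y_j>s\})\,ds\le\int_0^1\min\{k,1/s\}\,ds=1+\ln k.$$

This corresponds to the known logarithmic bound on the fractional chromatic number in terms of the Hall ratio [7], which is nearly attained [17]. The lifted rank facets, by contrast, can lose a factor $n^{1/48}$ in graphs and a factor of order $n/\log^3n$ in independence systems.
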